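# Policy iteration for the minimal extinction probability of controlled branching processes with catastrophes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li and Li compute the minimal extinction probability of a continuous-time controlled branching process by a policy iteration on the population sizes $1,\dots,m$. We ask how the number of steps depends on the number of offspring per splitting, when populations of size at most $m$ can also be destroyed by catastrophes. Let $M$ be the number of state-action pairs at these sizes, and suppose that each of these actions has positive death and splitting rates. Without catastrophes, or with at most two offspring, there are at most $M-m$ steps. With at most three offspring, there are at most $(2M^2)^{3+\log_2m}$. These bounds hold for every rule that improves all improvable states. For Howard's rule, the worst case with three offspring is $M^{\Theta(\log M)}$. With four offspring, both Howard's rule and the rule of Li and Li can need $2^{\Omega(M^{1/4})}$ steps.

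**Key Words.** Controlled branching processes; Catastrophes; Minimal extinction probability; Policy iteration; Quasi-polynomial complexity.

**Mathematics Subject Classification.** 90C40, 60J80, 68Q25

## 1 Introduction

The subject of this paper is the number of steps that policy iteration takes on a continuous-time controlled branching process (CBP). Li and Li [9] show that a single action is optimal at all sizes above a threshold $m$, and they optimize the first $m$ actions by policy iteration. Their termination argument counts policies, so the bound it gives is exponential in $m$.

We show that a linear bound holds in their model. The reason is that the population can die out only by passing through every smaller size. Their reduction and algorithm still apply if small populations can be wiped out at once, but this reason is lost. How many steps are needed then? The answer depends on the largest number of offspring in a splitting.

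| Offspring | Worst-case number of steps | Rule |
|---|---|---|
| at most 2 | at most $M-m$ | any rule improving all improvable states |
| at most 3 | at most $(2M^2)^{3+\log_2m}$ | any rule improving all improvable states |
| at most 3 | at least $M^{(1/9-o(1))\log_2M}$ | Howard's |
| at most 4 | at least $2^{\Omega(M^{1/4})}$ | Howard's, and that of [9] |

So three offspring give a class of control problems on which Howard's algorithm is superpolynomial but only quasi-polynomial.

Policy iteration is due to Howard [8]. For $m$ states with $k$ actions each, Mansour and Singh [10] proved the bound $O(k^m/m)$. Polynomial bounds hold for a fixed discount factor [11, 13], but they give nothing uniform in the rates of our problem. Exponential lower bounds were proved by Fearnley [3], following Friedmann [4], and extended to discounted problems in [7] and to deterministic problems by Zhong and Ye [14]. Those results impose no restriction on jumps of the kind considered here. For skip-free structure there are special methods, such as forward recursion [12] and the algorithm of Gärtner and Sprecher [5] for Hessenberg complementarity problems. They do not bound the length of policy iteration.

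Several ideas below are borrowed. The halving step in Lemma 3.2 follows Gusfield's bound for parametric shortest paths [6], which Carstensen [2] showed to be of the right order. Our process has no middle vertex at which to split a path, and we use an ordering of solutions of the optimality equation instead. Delaying a good action by a supply of slightly improving ones is the device of [3, 4]. Lemma 4.2 computes a quantity and later removes it, as in the register programs of Ben-Or and Cleve [1].

Section 2 sets up the model. Section 3 proves the upper bounds. Section 4 prepares and states the lower bounds, whose proof is completed in Section 5.

## 2 The optimization problem and the iteration

The state space is $\mathbf Z_+$ and the target state $0$ is absorbing. The model has the following components.

- Each size $1\le i\le m$ has a finite action set $A(i)$. We put $M=\sum_{i=1}^m|A(i)|$.
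- Under $a\in A(i)$, the process jumps from $i$ to $i+k-1$ at rate $ib_k(a)$ for $k\ne1$. A catastrophe sends it to $0$ at rate $ic(a)\ge0$. We assume
$$b_0(a)>0,\qquad \sum_{k\ge2}b_k(a)>0,\qquad q(a):=c(a)+\sum_{k\ne1}b_k(a)<\infty .$$
- Above $m$, a fixed mechanism without catastrophes is used, namely the action $a_*$ of [9]. Its extinction probability from one particle is $\rho$. We assume $\rho<1$, since otherwise extinction is certain under every policy.

The model has *at most $k$ offspring* if $b_l(a)=0$ for all $l>k$ and all actions. When $c\equiv0$, it is the model of [9]. That paper also allows $b_0(a)=0$. Fixing such an action at the first size $m_*$ where one is available gives our model with $m=m_*-1$ and $\rho=0$.

For a policy $f\in\prod_{i\le m}A(i)$, let $g_i^f$ be the probability of never reaching $0$ from $i$. Put
$$G_i(a;g)=\sum_{k\ne1}b_k(a)(g_{i+k-1}-g_i)-c(a)g_i .$$
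Then $g^f$ solves
$$g_0=0,\qquad G_i(f(i);g)=0\quad(1\le i\le m),\qquad g_{m+k}=1-\rho^k(1-g_m)\quad(k\ge1).\tag{2.1}$$
Our assumptions give $0<g_i^f<1$ for $1\le i\le m$.

**Definition 2.1.** An action $a\in A(i)$ is *improving* for $f$ if $G_i(a;g^f)>0$. A *step* replaces $f(i)$ by an improving action at every state that has one, and changes nothing else. A *run* is a sequence of steps, which ends when no action is improving.

*Howard's rule* chooses an improving action that maximizes $G_i(a;g^f)$. The *jump-chain rule* maximizes $G_i(a;g^f)/q(a)$.

The jump-chain rule is that of [9, Algorithm 4.1]. Howard's rule is the usual discrete-time algorithm for the uniformized problem.

After eliminating the $g_{m+k}$, the matrix of (2.1) is the generator of a killed chain on $\{1,\dots,m\}$. This chain is transient because $b_0>0$, so minus the inverse matrix is nonnegative with positive diagonal. Hence (2.1) has a unique solution, and each step raises some coordinate of $g^f$ and lowers none. Also, a policy without improving actions maximizes all the $g_i^f$, that is, it minimizes the extinction probability.

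## 3 On the number of steps: upper bounds

Write
$$G_i(a;g)=b_0(a)\,[\,g_{i-1}-\Lambda_i(a;g)\,],$$
where $\Lambda_i(a;g)$ is linear in $g_i,g_{i+1},\dots$. Then $a$ is improving if and only if $\Lambda_i(a;g^f)<\Lambda_i(f(i);g^f)$.

For $0<t<1$, solve the optimality equation downwards from the trial value $g_m=t$:
$$\phi_{m+k}(t)=1-\rho^k(1-t)\quad(k\ge0),\qquad \phi_{i-1}(t)=\min_{a\in A(i)}\Lambda_i(a;\phi(t))\quad(1\le i\le m).$$
These functions are continuous and piecewise affine. Let
$$D_i=\{t\in(0,1):\phi_l(t)>0\text{ for }i\le l\le m\}.$$
An interval $J\subset(0,1)$, possibly a point, is *regular* if, for each $i$, the ranking of the numbers $\Lambda_i(a;\phi(t))$, ties included, is the same for all $t\in J\cap D_i$.

**Lemma 3.1.** If $J$ is regular, a run contains at most $M-m+1$ policies with $g_m^f\in J$.

*Proof.* Since $g_m^f$ is nondecreasing, these policies are consecutive. Call them $f_0,f_1,\dots$, and put $t_\nu=g_m^{f_\nu}$ and $n_i=\sum_{l=i}^m(|A(l)|-1)$. We claim that $f_\nu(l)$ minimizes $\Lambda_l(\cdot\,;\phi(t_\nu))$ whenever $i\le l\le m$ and $\nu\ge n_i$.

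The claim is empty for $i=m+1$. Suppose that it holds for $i+1$, and let $\nu\ge n_{i+1}$. By (2.1), $g_l^{f_\nu}=\phi_l(t_\nu)$ for all $l\ge i$. In particular $t_\nu\in D_i$. Each step therefore moves the action at $i$ strictly down a fixed ranking, unless it is already a minimizer. This proves the claim for $i$.

For $i=1$, the claim says that $f_{M-m}$, if it exists, has no improving action. ∎

**Theorem 3.1.** Every run has at most $M-m$ steps if either

(i) there are no catastrophes, or

(ii) there are at most two offspring.

*Proof.* (i) Here $\Lambda_i(a;\mathbf 1)=1$. By downward induction, each $1-\Lambda_i(a;\phi(t))$ is a constant multiple of $1-t$. So $(0,1)$ is regular and Lemma 3.1 applies.

(ii) Here $b_2>0$, and $G_i(a;g)=b_2(a)[g_{i+1}-\Lambda_i'(a;g)]$ with $\Lambda_i'$ linear in $(g_{i-1},g_i)$. Once the actions at $1,\dots,i-1$ have stopped changing, $(g_0^f,\dots,g_i^f)$ is a positive multiple of a fixed vector. The ranking by $\Lambda_i'$ is then fixed, so the action at $i$ stops changing within $|A(i)|-1$ further steps. Sum over $i$. ∎

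We turn to three offspring. Until the end of Lemma 3.2, assume in addition that $b_3(a)>0$ for all $a$.

A *solution on the window* $\{i,\dots,j\}\subset\{1,\dots,m\}$ is a positive vector $(g_{i-1},\dots,g_{j+2})$ such that $\max_aG_l(a;g)=0$ for $i\le l\le j$. The empty window $j=i-1$ is allowed. The *word* of a solution lists, for each $l$, the first maximizing action in a fixed ordering of $A(l)$. We use two facts.

- A positive combination of solutions with the same word is a solution with that word.
- A solution is determined by its *top* $(g_j,g_{j+1},g_{j+2})$, and also by its *bottom* $(g_{i-1},g_i,g_{i+1})$. Indeed, $\max_aG_l(a;g)$ is strictly increasing in $g_{l-1}$ and in $g_{l+2}$.

Write $g\prec g'$ if $g_l'/g_l$ is strictly decreasing in $l$, that is, if all the minors
$$[g,g']_l=g_l'g_{l+1}-g_{l+1}'g_l$$
are positive. A *chain* is a sequence of solutions $g^1\prec\dots\prec g^r$. It is *flat at the top* if its tops lie in a two-dimensional subspace, and similarly at the bottom.

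**Lemma 3.2.** On a window of at most $n\ge1$ states, a chain that is flat at one end has at most $(2M^2)^{1+\log_2n}$ distinct words.

*Proof.* Let $P(n)$ be the largest number of words in such a chain. Let $Q(n)$ be the same maximum for chains flat at both ends. We have $P(0)=Q(0)=1$.

(a) *In a chain flat at one end, each word occupies an interval of indices.* Let $g\prec g'\prec g''$ be members, where $g$ and $g''$ have the same word. At the flat end, $g'=\alpha g+\beta g''$ for some $\alpha,\beta$. Taking minors there gives $[g,g']_l=\beta[g,g'']_l$ and $[g',g'']_l=\alpha[g,g'']_l$, so $\alpha,\beta>0$. By the two facts above, $g'=\alpha g+\beta g''$ everywhere, and $g'$ has the same word.

(b) *$Q(n)\le2P(\lceil n/2\rceil)-1$.* Cut the window in half. The restriction of the chain to each half is flat at one end. By (a), the word on each half changes at most $P(\lceil n/2\rceil)-1$ times along the chain.

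(c) *$P(n)\le1+M^2Q(n-1)$.* Let $g^1\prec\dots\prec g^r$ be flat at the top, with distinct words. Give $\nu<r$ the label $(l,a,a')$, where $l$ is the largest state at which the words of $g^\nu$ and $g^{\nu+1}$ differ, and $a,a'$ are their letters there. There are at most $M^2$ labels. Fix one, and put
$$E(g)=\frac{G_l(a;g)}{b_0(a)}-\frac{G_l(a';g)}{b_0(a')}.$$
This is a linear form in $(g_l,g_{l+1},g_{l+2})$. It is not identically zero: otherwise $a$ and $a'$ would always be maximizers together, and the later one could never be a letter.

If $\nu$ has this label, then $E(g^\nu)\ge0\ge E(g^{\nu+1})$. Choose a convex combination $h^\nu$ of $g^\nu$ and $g^{\nu+1}$ with $E(h^\nu)=0$. On the window $\{l+1,\dots,j\}$, it is a solution with their common word.

Let $\nu<\nu'$ both have this label. Since $a\ne a'$, we have $\nu'\ge\nu+2$, so $h^\nu\prec h^{\nu'}$ by bilinearity of the minors. The words of $h^\nu$ and $h^{\nu'}$ differ. Otherwise $g^\nu$ and $g^{\nu'}$ would have the same word on $\{l,\dots,j\}$ while $g^{\nu+1}$ has another, contrary to (a).

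Thus the $h^\nu$ form a chain with distinct words on a shorter window. It is flat at the top, and its bottoms lie in $\ker E$. So each label occurs at most $Q(n-1)$ times.

For a chain flat at the bottom, take the smallest state $l$ of disagreement and divide by $b_3$ instead of $b_0$. Then $E$ is a form in $(g_{l-1},g_l,g_{l+1})$, which is the top of $\{i,\dots,l-1\}$, and the same argument applies.

By (b) and (c), $P(n)\le2M^2P(\lfloor n/2\rfloor)$. The lemma follows. ∎

**Theorem 3.2.** With at most three offspring, every run has at most $(2M^2)^{3+\log_2m}$ steps.

*Proof.* Let $t\in D_i$ and $t<t'<1$, and put $r_l=\phi_l(t')/\phi_l(t)$. The definition of $\phi$ gives $r_m\ge r_{m+1}\ge r_{m+2}\ge1$. Suppose that $i<l\le m$ and $r_l\ge r_{l+1}\ge r_{l+2}$. The coefficients of $g_{l+1}$ and $g_{l+2}$ in $\Lambda_l$ are nonpositive, so
$$\Lambda_l(a;\phi(t'))\ge r_l\,\Lambda_l(a;\phi(t))\qquad(a\in A(l)).$$
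Hence $r_{l-1}\ge r_l$. By induction $t'\in D_i$, so $D_i$ is an open interval with right endpoint $1$.

Put $P=(2M^2)^{1+\log_2m}$. We claim that $(\phi_i,\dots,\phi_m)$ has fewer than $P$ breakpoints in $D_i$.

Suppose first that $\rho>0$ and all $b_3(a)>0$. Then the inequalities between the $r_l$ are strict. Any increasing finite sequence in $D_i$ therefore gives a chain on $\{i+1,\dots,m\}$. This chain is flat at the top, because the top is affine in $t$. By Lemma 3.2 and part (a) of its proof, $D_i$ splits into at most $P$ intervals with constant word. On each of them $(\phi_i,\dots,\phi_m)$ is affine.

In general, suppose that there were $P$ breakpoints. Surround them by disjoint compact intervals in $D_i$. Positivity on these intervals, and failure to be affine on each of them, persist under small changes of $\rho$ and the rates. This contradicts the case just treated, and the claim follows.

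On each affine piece, the ranking of the $\Lambda_i(a;\phi(t))$ changes at no more than $\binom{|A(i)|}2$ points. Collect these points and the left endpoints of the pieces, for all $i$. This gives at most $PM^2$ points. They and the intervals between them partition $(0,1)$ into at most $3PM^2$ regular intervals. By Lemma 3.1, a run has at most $3PM^3\le(2M^2)^{3+\log_2m}$ steps. ∎

## 4 Lower bounds for three and four offspring

### 4.1 Branching processes that evaluate programs

A *program* is a finite sequence of gates acting on two real registers $v,w$. Each gate has finitely many *lines*, which are functions
$$\mu v+\mu'w+r,\qquad \mu,\mu'\ge0,\quad \mu+\mu'>0.$$
An *ordinary gate* overwrites one specified register by the value of its selected line. A *fold gate* overwrites $v$ in this way and simultaneously replaces $w$ by $(v+w)/2$.

A *configuration* selects one line in each gate. It is evaluated from $v=w=x$, where $x$ is the unique number for which the final value of $v$ is $0$. The *advantage* of a line is its value minus the value of the selected line, both taken at the registers entering the gate.

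**Lemma 4.1.** Take a program with $T$ gates and give each line $a$ a weight $\omega_a\in(0,1]$, equal to $1$ in fold gates. There are models, indexed by $\eta>0$, with $m\le4T+4$ and the following properties. Each gate corresponds to a state $i$ whose actions are its lines, and all other states have one action. For every configuration $f$ and every line $a$ of that gate,
$$\lim_{\eta\downarrow0}\eta^{-(m+1-i)}G_i(a;g^f)=\omega_a\times(\text{advantage of }a).$$
The models can be chosen with at most four offspring and $q\equiv1$. If there are no fold gates, they can instead be chosen with at most three offspring.

*Proof.* We write the program as a recursion
$$y_m=x,\qquad y_i=r_a+\sum_{k=1}^3\mu_{a,k}y_{i+k}\quad(i=m-1,\dots,2),\qquad y_2=0,$$
starting with $y_{m-1}=y_m$. Between gates, the last two entries written are the registers. A copy $y_i=y_{i+2}$ exchanges their order. We may thus assume that each gate overwrites the older register, and that $y_2$ is the final $v$.

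For three offspring, an ordinary gate is one entry, using $k=1,2$.

For four offspring, a fold gate is two entries, using $k=1,2$ and then $k=2,3$. An ordinary gate is three entries: an *idle* entry equal to $0$, the new value (using $k=2,3$), and a copy of the other register (using $k=3$). Idle entries are never read.

Put $C_2=1$, and $C_i=0$ at idle entries. Let the other $C_i$ increase so fast with $i$ that
$$\kappa_a:=\sum_k\mu_{a,k}C_{i+k}-C_i-r_a\ge0$$
for every line of every non-idle entry $2\le i<m$. For $x_i=y_i+C_i$, the recursion becomes the uniquely solvable system
$$x_i=\sum_k\mu_{a,k}x_{i+k}-\kappa_a\ \ (i\text{ not idle}),\qquad x_i=0\ \ (i\text{ idle}),\qquad x_2=1.\tag{4.1}$$

Choose the following rates, all others being zero:

- at state $1$: $b_0=\eta^{m-1}$ and $b_2=1$;
- at non-idle states $2\le i<m$: $b_0=1$, $b_{k+1}=\eta^k\mu_{a,k}$ and $c=\eta^{m+1-i}\kappa_a$;
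- at idle states: $b_0=1$ and $b_2=\eta^3$;
- at states $i\ge m$: $b_0=1$ and $b_2=2$, so that $\rho=1/2$.

Put $\xi_i=\eta^{-(m+1-i)}(g_i-g_{i-1})$. The equation at $m$ reads $g_m=1-\eta\xi_m$. So each $1-g_i$, $1\le i\le m$, is a linear form in $\xi_2,\dots,\xi_m$ with coefficients $O(\eta)$. The equation at $1$ is $\xi_2=g_1$, and at an idle state it is $\xi_i=\eta^2\xi_{i+1}$. At the other states,
$$\eta^{-(m+1-i)}G_i(a;g)=-\xi_i+\sum_k\mu_{a,k}\sum_{l=1}^k\eta^{k-l}\xi_{i+l}-\kappa_ag_i.\tag{4.2}$$
The coefficients of this system converge to those of (4.1). Hence $\xi_i\to x_i$, and (4.2) converges to the advantage of $a$.

It remains to insert the weights. For three offspring, multiply all rates of $a$ by $\omega_a$, which does not change $g^f$.

For four offspring, add $1/\omega_a-1$ to $b_2(a)$ in each ordinary gate. The state $i+1$ is idle, so this adds only $(1/\omega_a-1)\eta\xi_{i+2}$ to (4.2), while now $q(a)\to1/\omega_a$. Finally, divide the rates of every action by $q(a)$. ∎

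### 4.2 Reading a digit

A *stage* is a map of a real variable $z$, depending on a parameter $\tau$, of one of three kinds:

- a *shear* $z\mapsto z+\alpha\tau+r$;
- a *bend*, which is the maximum or the minimum of two maps $\theta z+r$ with $1/2\le\theta\le1$;
- a *fold* $z\mapsto r-|z|/2$.

We require $|\alpha|,|r|\le1$. Let $\delta_1=1$ and $0<\delta_{l+1}\le\delta_l/(8K)$, and consider the parameters
$$\tau=\sum_{l=1}^j\delta_ld_l,\qquad d_l\in\{0,\dots,K\},\qquad d_1,\dots,d_{j-1}\text{ even}.$$

**Lemma 4.2.** There are a number $\sigma_j>0$ and a composition of stages that maps $0$ to $\sigma_j(-1)^{d_j}$ for all these $\tau$. It can be chosen to consist of

(i) at most $2^j(2K+1)$ shears and bends; or

(ii) if $K=2$, one shear and $j+1$ folds.

*Proof.* We may ignore the normalizations, provided that the two slopes of each bend are positive and have ratio at most $2$. Indeed, rescaling the intermediate variables one after another gives the required slopes. A common small factor then gives $|\alpha|,|r|\le1$.

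(i) Put $R_l=\sum_{i=l}^j\delta_id_i$, so that $0\le R_{l+1}\le\delta_l/4$. Say that a function $R$ of the digits *can be added with $N$ stages* if the following holds for some $z_0>0$. For every sufficiently small $|\lambda|$, some composition of at most $N$ shears and bends maps $z$ to $z+\lambda R$ for all digits and all $|z|\le z_0$. One shear adds $R_1=\tau$.

Suppose that $R_l$ can be added with $N$ stages, and let $\psi$ be a function on $\{0,\dots,K\}$. Fix a small $\beta>0$. Define $h(z)=z+\lambda\psi(k)$ on the intervals $|z-\beta\delta_lk|\le\beta\delta_l/3$. Interpolate affinely between them, and use slope $1$ on the two outer rays. For small $|\lambda|$, all slopes of $h$ are close to $1$. Removing its breakpoints one at a time writes $h$ as a composition of $2K$ bends.

Now add $\beta R_l$, apply $h$, and add $(\lambda'-\beta)R_l$. If $|z|\le\min(z_0/3,\beta\delta_l/12)$ and $|\lambda|,|\lambda'|$ are small, the result is
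$$z+\lambda\psi(d_l)+\lambda'R_l.$$
The choice $\psi(k)=-\delta_lk$, $\lambda'=\lambda$ adds $R_{l+1}$ with $2N+2K$ stages. At $l=j$, choose instead $\psi(k)=(-1)^k$ and $\lambda'=0$. The total is $2^j(2K+1)-2K$ stages.

(ii) A shear produces $\sum_l\delta_l(d_l-1)$. Apply $z\mapsto\delta_l-|z|$ for $l=1,\dots,j-1$. Each of these maps removes the leading term and may change the sign of the rest. This leaves $\pm\delta_j(d_j-1)$. Applying $\delta_j-|z|$ and then $\delta_j/2-|z|$ gives $(-1)^{d_j}\delta_j/2$. ∎

### 4.3 The worst case

**Theorem 4.1.** For every $n\ge1$ there are models and initial policies as follows.

(i) There are at most three offspring, $m=O(4^n)$ and $M=O(n^28^n)$, and Howard's rule takes at least $2^{n(n-1)}$ steps.

(ii) There are at most four offspring, $m=O(n^2)$ and $M=O(n^4)$, and both Howard's rule and the jump-chain rule take at least $2^n$ steps.

The proof is given in Section 5.

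**Theorem 4.2.** Let $W(M)$ be the largest number of steps of Howard's rule on models with at most three offspring and at most $M$ state-action pairs. As $M\to\infty$,
$$M^{(1/9-o(1))\log_2M}\le W(M)\le M^{(2+o(1))\log_2M}.$$

*Proof.* Apply Theorem 4.1(i) with $n=(1/3-o(1))\log_2M$, and Theorem 3.2 with $m\le M$. ∎

**Remark 4.1.** (i) Theorem 4.1(i) uses the freedom to run actions at different speeds, which the jump-chain rule does not see. We do not know whether that rule is polynomial for three offspring.

(ii) The upper bounds are uniform in the rates. The examples use rates of widely different sizes, and we make no claim about their encoding length.

## 5 Appendix

This section proves Theorem 4.1. We build a counter with $n$ digits in $\{0,\dots,K\}$, where $K$ is even. Gates placed before the counter read its digits through the condition that the final $v$ is $0$. An odd digit makes them send a negative signal, which resets all less significant digits. The changes of sign of this signal keep the more significant digits waiting.

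### A. The program

Call $u=w-v$ the *signal*. Given maps $\ell(u)=\theta u+r$ with $0\le\theta\le1$, an *upper gate* performs $w:=v+\ell(u)$ and a *lower gate* performs $v:=w-\ell(u)$. In both cases the new signal is $\ell(u)$. An upper gate prefers a larger new signal, and a lower gate a smaller one.

Choose positive parameters in the order
$$\delta_1=1,\ \gamma_1,\ \delta_2,\ \gamma_2,\ \dots,\ \delta_n,\ \gamma_n,\ \zeta,$$
each sufficiently small in terms of the preceding ones. Constants in $O(\cdot)$ in parts A–D depend only on $n$ and $K$. The program consists of decoders $1,\dots,n$, then the gate $w:=w+\zeta$, and then pairs $1,\dots,n$.

*Decoder $j$* implements the stages of Lemma 4.2 at the scale $u=\gamma_jz$:

- a shear becomes $w:=(1-\gamma_j\alpha)w+\gamma_jr$, so that $-w$ plays the role of $\tau$;
- a bend becomes an upper or a lower gate with maps $\theta u+\gamma_jr$;
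- a fold becomes a fold gate with lines $v-\gamma_jr$ and $w-\gamma_jr$, which prefers the smaller of the new signals $\gamma_jr\pm u/2$.

The decoder ends with a lower gate with maps $u$ and $0$, called *valve $j$*. The valve is *shut* when it selects $0$. Let $N_j$ be the number of gates of decoder $j$.

Fix $1/4\le\theta_0<\dots<\theta_K\le3/4$. *Pair $j$* is an upper gate followed by a lower gate, with respective maps
$$\theta_du+\delta_jd\qquad\text{and}\qquad(1-\theta_d)(u-\delta_jd),\qquad d=0,\dots,K.\tag{5.1}$$
These are the *counter gates*. A pair is *balanced*, with digit $d$, if both its gates select $d$. The *sign* of a counter gate is the sign of $u$ for an upper gate, and of $u-\delta_jd$ for a lower gate. Here $u$ is its input and $d$ its selection. The two gates of a balanced pair have the same sign.

In each configuration, the signal entering pair $1$ is a nonconstant affine function of $\zeta$. Indeed, suppose that two values of $\zeta$ gave the same signal. The final condition would then give the same $v$ at that point, hence the same $x$, and hence different signals.

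All slopes in (5.1) are positive, and distinct within a gate. By avoiding finitely many $\zeta$, we therefore ensure that in every configuration each counter gate has a nonzero sign and no two lines of equal value.

### B. Timers

Let $T$ be the number of gates, and put $H=2T+2$. In both gates of pair $j$, replace the line $d$ by lines $(d,p)$, obtained by changing $\theta_d$ to $\theta_d+\varepsilon p$. The integer $p$ has the range
$$-L_d^-\le p\le L_j^+,\qquad L_j^+=(n+1-j)H,\qquad L_d^-=\begin{cases}H,&d\text{ odd},\\2H,&d\text{ even}.\end{cases}$$
Take $\varepsilon>0$ so small that all signs of counter gates, and the signs of all nonzero advantages, are as for $\varepsilon=0$. In a gate at $(d,p)$ with sign $\chi$, the advantage of $(d,p')$ has the sign of $\chi(p'-p)$.

Order the lines of each counter gate by increasing $d$, and then by increasing $|p|$. There are finitely many configurations. So we can choose weights that decrease fast enough for the first line with positive advantage always to have strictly the largest weighted advantage. Give all lines of the other gates weight $1$. Apply Lemma 4.1 with $\eta$ so small that all these strict comparisons are preserved.

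From now on, registers, signs and advantages refer to $\varepsilon=0$. In one step of Howard's rule, each decoder gate moves to a line that is best for its current input, with ties resolved in some way. A counter gate at $(d,p)$ with sign $\chi$ obeys the first applicable rule below.

**(R1)** If some $d'<d$ has positive advantage, it moves to $(d',0)$ for the least such $d'$.

**(R2)** If $\chi p<0$, it moves to $(d,0)$. If $\chi p\ge0$ and $p+\chi$ is in range, it moves to $(d,p+\chi)$.

**(R3)** Otherwise its timer *expires*. It *advances* to $(d',0)$ for the least $d'>d$ with positive advantage, and stays if there is none.

Let $L$ be the length of the range of $p$ on the side $\chi$. If all gates start at $p=0$, the rules imply the following.

**(T)** Expiry at time $s$ with sign $\chi$ requires the same $d$ and the sign $\chi$ throughout $[s-L,s]$. Conversely, if the sign is $\chi$ and (R1) does not apply from time $s$ on, the timer expires by time $s+L+1$.

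### C. The decoders

A configuration is *$j$-ready* if pairs $1,\dots,j$ are balanced and, when $j>1$, valve $j-1$ is shut.

**Lemma 5.1.** In a $j$-ready configuration with digits $d_1,\dots,d_j$, all registers in decoders $j,\dots,n$ equal $-\tau+O(\gamma_j)$, where $\tau=\sum_{l\le j}\delta_ld_l$. In both gates of a pair $l\le j$, the line $d'$ has positive advantage exactly when $d'>d_l$.

*Proof.* The two registers enter decoder $j$ with a common value $y$. A pair $l\le j$ replaces each register by $\delta_ld_l$ plus a convex combination of the two. Every other gate from decoder $j$ on produces convex combinations of the registers, with an error $O(\gamma_j(1+|w|))$. The final condition therefore reads
$$y+\tau+O(\gamma_j(1+|y|))=0.$$
This proves the first assertion, and shows that the signal entering each pair is $O(\gamma_j)$.

In the two gates of a pair $l\le j$, the advantages of $d'$ are then $\delta_l(d'-d_l)$ and $(1-\theta_{d'})\delta_l(d'-d_l)$, up to $O(\gamma_j)$. Since $\gamma_j$ is small compared with $\delta_l$, the second assertion follows. ∎

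**Lemma 5.2.** Suppose that pairs $1,\dots,j$ are balanced with fixed digits during the times $[s,s']$, and that $d_1,\dots,d_{j-1}$ are even.

(i) If $d_j$ is even, valve $j$ is shut during $[s+N_1+\dots+N_j,\,s']$.

(ii) If $d_j$ is odd, all counter gates have negative sign during $[s+T-1,\,s']$. At these times, in every gate of a pair $l>j$, the line $0$ is selected or has positive advantage.

*Proof.* By induction on $j$, the configuration is $j$-ready from time $\bar s=s+N_1+\dots+N_{j-1}$ on. Let $z_0=0,z_1,z_2,\dots$ be the successive values of the stages of Lemma 4.2 at $\tau$.

We claim that, from time $\bar s+k$ on, the signal after the $k$th stage of decoder $j$ is $\gamma_j(z_k+O(\gamma_j))$. For a shear, the inductive step follows from Lemma 5.1. For another stage, the selected line was best for the previous input. Both that input and the present one are $\gamma_j(z_{k-1}+O(\gamma_j))$, and all slopes have modulus at most $1$. This proves the claim.

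The valve thus receives $\gamma_j(\sigma_j(-1)^{d_j}+O(\gamma_j))$. The number $\sigma_j$ was fixed before $\gamma_j$, so (i) follows.

If $d_j$ is odd, the signal leaving the valve is at most $-\sigma_j\gamma_j/2$ from time $\bar s+N_j$ on. One step after receiving a negative input, any later decoder gate selects a line of slope at least $1/2$ in the signal. Its additive term is $O(\gamma_{j+1})$. A pair multiplies the signal by at least $1/16$, with no additive term if $l\le j$ and with a term $O(\delta_{j+1})$ otherwise. These terms and $\zeta$ are negligible compared with $\sigma_j\gamma_j$.

Hence, from time $s+T-1$ on, the input of every pair, and of both gates of each pair $l>j$, is at most $-\sigma\gamma_j$. Here $\sigma>0$ depends only on $\sigma_j$, $n$ and $K$. So all signs are negative. For $l>j$ and $d>0$, the advantage of the line $0$ over the line $d$ is $(\theta_0-\theta_d)u+O(\delta_l)>0$. ∎

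### D. Counting

Start every counter gate at $(0,0)$, and the decoders arbitrarily. Divide time into *rounds*, a new round beginning immediately after each advance. We prove by induction that the rounds alternate between two kinds.

- A *positive round* begins with all pairs balanced and all digits even. Either it is the first round, and we put $j=0$, or pair $j$ has just advanced. In both cases $d_l=0$ for $l>j$. Unless all digits equal $K$, the round ends when the last pair with digit below $K$ advances by one. No other digit changes.
- A *negative round* begins when pair $j$ has just advanced to an odd digit. The earlier digits are even and the later ones equal $K$. The earlier digits do not change, the later ones are reset to $0$, and the round ends when pair $j$ advances by one.

We prove at the same time that a completed round $[s_0,s_1]$ satisfies
$$s_0+H\le s_1\le s_0+T+L+1,\tag{5.2}$$
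where $L$ is the length of the timer that ends it, and that all counter gates have the sign of the round during $[s_0+T,s_1]$. Assume these statements for the earlier rounds, and consider the round beginning at $s_0$.

*Digits $1,\dots,j$ do not change before the next advance.* If $j>1$, digits $1,\dots,j-1$ were even and constant throughout the previous round, which lasted more than $T$ steps. By Lemma 5.2(i), valve $j-1$ is shut as long as they remain constant. So the configuration is $j$-ready, and Lemma 5.1 excludes (R1) in pairs $1,\dots,j$. The assertion follows by induction on time. In a positive round the later digits cannot decrease either, since they are $0$.

*There is no advance at the times $s_0,\dots,s_0+T-1$.* In the first round this follows from (T). In a later round, every gate had the old sign at time $s_0-1$. So no timer of length $L$ expires with the new sign before $s_0+L$.

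Suppose that a timer of length $L$ expires with the old sign at one of the stated times. Its sequence of equal signs began no earlier than the previous round. If $L'$ is the length of the timer that ended that round, then (T) and (5.2) give $L\le L'+2T+1$. All lengths are multiples of $H$, so $L\le L'$. By (T), the gate has also kept its value of $d$ for at least $H$ steps, which excludes pair $j$.

If the previous round was negative, the other gates had even $d$. Then $L=2H>L'$, a contradiction. If it was positive, $L\le L'$ forces the gate to belong to a pair $l>j$. It then has $d=K$ and cannot advance.

*End of a negative round.* By Lemma 5.2(ii) and (R1), from time $s_0+T$ on all signs are negative and all pairs $l>j$ have digit $0$. The gates of pair $j$ start at $p=0$ and see the same signs. So they expire together, at a time between $s_0+H$ and $s_0+T+H+1$. All other gates have even $d$ and cannot expire with negative sign before $s_0+2H$. By Lemma 5.1, pair $j$ advances by exactly one.

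*End of a positive round.* By Lemma 5.2(i), all valves are shut from time $s_0+T$ on. The signal entering pair $1$ is then $\zeta$. So all signs are positive and the configuration is $n$-ready. Let $k$ be the last index with $d_k<K$.

At time $s_0$, the gates of pair $k$ both have $p=0$, or both have $p<0$ as a result of the preceding negative round. They see the same signs, so they agree after the first positive sign. They therefore expire together, at a time between $s_0+L_k^+$ and $s_0+T+L_k^++1$. Pairs $l<k$ cannot expire before $s_0+L_k^++H$, and pairs $l>k$ cannot advance. By Lemma 5.1, pair $k$ advances by exactly one.

This completes the induction. The positive rounds run through $\{0,2,\dots,K\}^n$ in lexicographic order, with a negative round between any two. Hence the run has at least
$$2(K/2+1)^n-2\ \ge\ (K/2+1)^n$$
steps.

### E. The size of the examples

The model has $m=O(T)$ and $M=O(n^2KT)$, with absolute constants.

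For (i), take $K=2^n$ and the decoders of Lemma 4.2(i). There are no fold gates, so three offspring suffice. We have $T=O(4^n)$ and $M=O(n^28^n)$, and the run has at least $2^{n(n-1)}$ steps.

For (ii), take $K=2$ and the decoders of Lemma 4.2(ii). Then $T=O(n^2)$ and $M=O(n^4)$, and the run has at least $2^n$ steps. Since $q\equiv1$ in this model, the two rules coincide. ∎

## References

[1] M. Ben-Or and R. Cleve, Computing algebraic formulas using a constant number of registers, *SIAM J. Comput.* 21 (1992).

[2] P. J. Carstensen, *The complexity of some problems in parametric linear and combinatorial programming*, Ph.D. thesis, University of Michigan, 1983.

[3] J. Fearnley, Exponential lower bounds for policy iteration, *ICALP* 2010; arXiv:1003.3418.

[4] O. Friedmann, An exponential lower bound for the parity game strategy improvement algorithm as we know it, *LICS* 2009.

[5] B. Gärtner and M. Sprecher, A polynomial-time algorithm for the tridiagonal and Hessenberg P-matrix linear complementarity problem, arXiv:1112.0217.

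[6] D. Gusfield, *Sensitivity analysis for combinatorial optimization*, Ph.D. thesis, University of California, Berkeley, 1980.

[7] R. Hollanders, J.-C. Delvenne and R. M. Jungers, The complexity of policy iteration is exponential for discounted Markov decision processes, *IEEE CDC* 2012.

[8] R. A. Howard, *Dynamic Programming and Markov Processes*, Technology Press and Wiley, 1960.

[9] Y. Li and J. Li, The minimal hitting probability of continuous-time controlled Markov systems with countable states, arXiv:2408.03645.

[10] Y. Mansour and S. Singh, On the complexity of policy iteration, *UAI* 1999; arXiv:1301.6718.

[11] B. Scherrer, Improved and generalized upper bounds on the complexity of policy iteration, *Math. Oper. Res.* 41 (2016); arXiv:1306.0386.

[12] J. Wijngaard and S. Stidham, Forward recursion for Markov decision processes with skip-free-to-the-right transitions, Part I, *Math. Oper. Res.* 11 (1986).

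[13] Y. Ye, The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate, *Math. Oper. Res.* 36 (2011).

[14] H. Zhong and Y. Ye, Policy iteration is not polynomial for deterministic Markov decision processes: the price of algorithmic anarchy, arXiv:2609.40147.
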